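# How Many Tokens Does Gossip Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hybrid token algorithm that Saligrama and Alanyali proposed, without analysis, for computation in sensor networks. A fixed number $k$ of tokens walk on the network, collect sensor values, and average their contents when they run into each other. We study the time constant $T_k$ with which the mean-square error decays. For every connected $n$-node network with symmetric contact rates and every $2\le k\le n$, we show that $T_k$ is within a factor 11 of $t_{\rm rel}+h/k$. Here $t_{\rm rel}$ is the relaxation time of one random walk, and $h$ is the largest mean time to hit a node from a uniformly chosen other node. There is a threshold at $k^*=2h/t_{\rm rel}$. If $k/k^*\to0$ then $T_k\sim h/k$. If $k/k^*\to\infty$ then $T_k\sim t_{\rm rel}/2$, which is then also the time constant of gossip with all nodes active. On vertex-transitive networks that satisfy a spectral condition, $T_k\sim\max\{t_{\rm rel}/2,\,h/k\}$ uniformly in $k$. On the two-dimensional torus, $(2\pi+o(1))\ln n$ tokens are therefore necessary and sufficient to attain the convergence rate of gossip asymptotically.

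## 1 Introduction

Gossip computes the average of sensor readings by repeated averaging between neighbors. It needs no routing, but every node transmits all the time. On a two-dimensional torus with $n$ nodes, each node spends order $n$ messages for every constant factor by which the worst-case error is reduced [2].

Saligrama and Alanyali [1] control this cost with tokens, which serve as permits to transmit. They analyze a single walking token (SRW) and tokens that merge on contact (CRW). Both need only polylogarithmically many messages per node on the torus. Both also end with all the information in one token, which is lost if its holder fails. As a remedy, [1] suggests a hybrid that keeps a fixed number of tokens, and leaves its performance unexamined.

### 1.1 The Hybrid Token Algorithm

The hybrid is described in [1, Section 1.1 and Figure 2(b)]. A node that holds a token is *active*. When it contacts an inactive node, it hands over its token and its data. When it contacts an active node, the two average their data and both stay active. With $k=n$ tokens this is gossip. Two questions arise:

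**(A)** How does the rate of convergence depend on $k$ and on the network?

**(B)** How many tokens are needed to converge as fast as gossip?

The usual analysis of gossip bounds the expected decrease of the squared error in one step. That fails here, because with few tokens there are typically no two adjacent ones and the expected decrease is zero.

### 1.2 Time and Message Complexities

Let $T_k$ be the time constant of the worst-case mean-square error (Definition 3.1). For every connected network with symmetric rates and every $2\le k\le n$, Theorem 5.1 states that

$$
\max\Big\{\frac{t_{\rm rel}}2,\ \frac hk-\frac{4h}n\Big\}\ \le\ T_k\ \le\ \min\Big\{t_{\rm rel}+\frac hk,\ \frac{t_{\rm rel}}2+300\,\frac hk\Big\}.
$$

This gives the order of $T_k$ for all $k$, and the leading constant whenever $k$ is much smaller or much larger than $k^*=2h/t_{\rm rel}$. The choice $k_0=\min\{n,\lceil k^*\rceil\}$ minimizes both the time constant and the message cost within this family, up to universal factors. Theorem 4.1 gives the leading constant near $k^*$ as well, for vertex-transitive networks with a small spectral ratio $\theta$. These include the tori of dimension at least two. Table 1 lists examples.

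| Network | $k^*$ | $T_k$ | Cost, $k_0$ tokens | Cost, gossip |
|---|---|---|---|---|
| Clique | $2n$ | $(n-1)/k$ | $1$ | $1$ |
| Ring | $\Theta(1)$ | $\Theta(n^2)$ | $\Theta(n)$ | $\Theta(n^2)$ |
| Torus, $d=2$ | $2\pi\ln n$ | $\max\{\frac n{2\pi^2},\frac{n\ln n}{\pi k}\}$ | $\frac1\pi\ln n$ | $\frac n{2\pi^2}$ |
| Torus, $d\ge3$ | $\frac{4\pi^2G_d}{d}n^{1-2/d}$ | $\max\{\frac{dn^{2/d}}{4\pi^2},\frac{G_dn}k\}$ | $G_d$ | $\frac{dn^{2/d}}{4\pi^2}$ |
| 2D mesh | $\Theta(\log n)$ | $\Theta(n+\frac{n\log n}k)$ | $\Theta(\log n)$ | $\Theta(n)$ |

*Table 1. Cost is $kT_k/n$, the number of contacts per node in one time constant. Entries without $\Theta$ are asymptotic equivalents. $G_d$ is the expected number of visits of simple random walk on $\mathbb Z^d$ to its starting point.*

**Earlier work:** The case $k=n$ is well understood through second moments and two-particle duality [2, 3, 4], and [5] gives degree-two spectral gap reductions for a broad class of exchange models. Sarwate and Dimakis [6] analyze gossip among agents whose positions are redrawn independently at each step. Yeh and Chen [7] study learning by random-walk tokens that average models or gradients when they meet. We know of no earlier determination of the rate of the hybrid for $2<k<n$ on general networks, even up to constants.

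Averaging at the meetings of exclusion particles also appears, as a proof device, in Morris's chameleon process [8, 9]. Our argument is spectral. It rests on the theorem and the octopus inequality of Caputo, Liggett and Richthammer [10], and on Chen's moving particle lemma [11]. Using the Green function as a potential for a pair of walkers goes back to work on meeting times [12], [13, Chapter 14]. We lift that potential to $k$ tokens, which gains exactly a factor $k$.

**Scope:** Symmetric rates cover the uniform neighbor rule of [1] on all regular graphs. On irregular graphs that rule must be replaced by a symmetric one, such as Metropolis weights. Section 5.4 shows that the theorem can fail otherwise. Unlike SRW and CRW, the hybrid is approximate. Its estimate is held by the $k$ active nodes, and informing the others takes one flood.

**Paper Organization:** Section 2 fixes notation and states the results we quote. Section 3 specifies the algorithm and reduces $T_k$ to two eigenvalues. Section 4 treats regular topologies and Section 5 general graphs. The longer proofs are in the Appendix.

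## 2 Problem Formulation

Each node $v$ of a set $V$ of size $n\ge2$ has a value $x_v$. We wish to compute $\bar x=S/n$, where $S=\sum_vx_v$. The network is given by rates $c_{uv}=c_{vu}\ge0$, with $c_{uu}=0$, whose support is connected. Put $c_u=\sum_vc_{uv}$.

The letter $e=\{u,v\}$ ranges over all pairs of distinct nodes. We write $b_e=\delta_u-\delta_v$, whose sign never matters, and $\tau_e=I-b_eb_e^T$ for the transposition of $u$ and $v$. The Laplacian $L=\sum_ec_eb_eb_e^T$ has positive eigenvalues $\lambda_1\le\dots\le\lambda_{n-1}$. Put

$$
t_{\rm rel}=\frac1{\lambda_1},\qquad \theta=\frac{\lambda_1\sum_j\lambda_j^{-2}}{\sum_j\lambda_j^{-1}}\in(0,1].
$$

Let $H(u,v)$ be the mean time for the walk with rates $c$ to reach $v$ from $u$. Let $h_v=\frac1{n-1}\sum_uH(u,v)$, and let $h$ and $\bar h$ be the maximum and the average of the $h_v$. Let $R_e=b_e^TL^+b_e$ be the effective resistance, and $R=\max_eR_e$.

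Put $\Gamma=nL^+$ and $g_v=\Gamma_{vv}$. From $L\Gamma=nI-\mathbf 1\mathbf 1^T$ we get

$$
H(u,v)=g_v-\Gamma_{uv},\quad g_v=\tfrac{n-1}nh_v,\quad nR_{uv}=g_u+g_v-2\Gamma_{uv},\quad \bar h=\tfrac n{n-1}\sum_j\lambda_j^{-1}. \tag{1}
$$

Since $0\preceq L^+\preceq t_{\rm rel}(I-\mathbf 1\mathbf 1^T/n)$, it follows that

$$
H(u,v)\le2\tfrac{n-1}nh,\qquad h\le nR\le4h,\qquad t_{\rm rel}\le\bar h\le h\le nt_{\rm rel}. \tag{2}
$$

We also use $(f_u-f_v)^2\le R\,f^TLf$. Taking $f=\delta_u$ gives $1/c_u\le R$.

**Quoted results.** On any finite-dimensional orthogonal representation of the symmetric group of $V$, define

$$
\Delta=\sum_ec_e(I-\tau_e),\qquad \Delta_u^{\rm star}=\sum_{e\ni u}c_e(I-\tau_e),\qquad \Delta_u^{\rm mesh}=\sum_{\{v,w\}\not\ni u}\frac{c_{uv}c_{uw}}{c_u}(I-\tau_{vw}).
$$

The *reduced network* on $V\setminus u$ has rates $c_{vw}+c_{uv}c_{uw}/c_u$. Its operator is $\Delta^{(u)}=\Delta-\Delta_u^{\rm star}+\Delta_u^{\rm mesh}$. Reduction preserves effective resistances and does not increase $t_{\rm rel}$ [10, Proposition 2.1]. The following inequalities were proved for the regular representation, and so hold in every representation.

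- **(F1)** $\Delta\succeq\lambda_1I$ on the orthogonal complement of the invariant vectors [10, Theorem 1.1].
- **(F2)** $\Delta_u^{\rm mesh}\preceq\Delta_u^{\rm star}$, and hence $\Delta^{(u)}\preceq\Delta$ [10, Theorem 2.3].
- **(F3)** $I-\tau_e\preceq R_e\Delta$ for every pair $e$ [11, Lemma 8].

## 3 The Hybrid Gossip Algorithm

Fix $2\le k\le n$. Each node $v$ keeps a value $z_v$ and a count $w_v$.

> **Initialize:** $(z_v,w_v)\leftarrow(x_v,1)$ at every node. A set $A(0)$ of $k$ nodes is active.
>
> **Contact:** Each active node $u$ contacts each node $v$ at rate $c_{uv}$.
>
> - If $v$ is inactive, it adds $(z_u,w_u)$ to its own pair and becomes active. Node $u$ sets its pair to $(0,0)$ and becomes inactive.
> - If $v$ is active, both nodes replace their pairs by the average of the two pairs.
>
> **Estimate:** An active node $u$ reports $z_u/w_u$.

The ratio estimate is borrowed from push-sum [14], and requires knowledge of neither $n$ nor $k$. For $k=n$ and $c_{uv}=(P_{uv}+P_{vu})/2$, this is the gossip algorithm of [2] with matrix $P$.

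The active set $A(t)$ is a symmetric exclusion process with generator $-\Delta$. We write $\mathrm{Av}$ for the average over all $k$-sets $A$.

### 3.1 Algorithm Correctness

The updates are linear and preserve $\sum_vz_v$. The vector $\mathbf 1_{A(t)}$ obeys the same updates as $z(t)$. Hence so does the zero-sum error

$$\varepsilon(t)=z(t)-\frac Sk\mathbf 1_{A(t)}.$$

**Definition 3.1.** The *time constant* $T_k$ is the infimum of the $T>0$ for which
$$\sup_{t\ge0}\ \max_{A(0),\ \|x\|\le1}e^{t/T}\,E\|\varepsilon(t)\|^2<\infty .$$

The algorithm must collect each value, and it must equalize what the tokens carry. We attach a rate to each task.

*Collection.* Let $\rho_y$ be the first time that node $y$ is active. Let $\kappa_y$ be the least eigenvalue of $\Delta$ on functions of $A$, with zero boundary values on $\{A\ni y\}$. Put $\kappa=\min_y\kappa_y>0$. For $k=n$ put $\kappa=\infty$.

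*Equalization.* Let $\mathcal H$ be the space of functions that assign to each $k$-set $A$ a symmetric matrix $F(A)$, supported on $A\times A$, with zero row sums. Give it the inner product $\langle F,F'\rangle=\mathrm{Av}\,\mathrm{tr}\,F(A)F'(A)$. Permutations act orthogonally by $(\sigma F)(A)=\sigma F(\sigma^{-1}A)\sigma^{-1}$. The invariant elements are the multiples of

$$J(A)=\frac1k\sum_{e\subset A}b_eb_e^T,$$

the projection onto zero-sum vectors supported on $A$. Note that $\|J\|^2=k-1$. Define

$$
D_eF(A)=b_e^TF(A)b_e,\qquad BF(A)=\frac12\sum_{e\subset A}c_e\,D_eF(A)\,b_eb_e^T,\qquad M=\Delta+B.
$$

The operator $B$ is self-adjoint, with

$$\langle F,BF\rangle=\tfrac12\mathrm{Av}\sum_{e\subset A}c_e(D_eF)^2.\tag{3}$$

The kernel of $\Delta$ is spanned by $J$, and $\langle J,BJ\rangle>0$. Thus $M$ is positive definite.

**Lemma 3.1.** *Suppose that $z(0)=z$ has zero sum and is supported on $A(0)=A$. Then*
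$$Ez(t)=e^{-tL}z,\qquad E\|z(t)\|^2=z^TJ_t(A)z,\quad\text{where }J_t=e^{-tM}J.$$

**Proof.** The vector $z(t)$ stays supported on $A(t)$. Consider a pair $e$.

If one end of $e$ is active, $(A,z)$ jumps to $(\tau_eA,\tau_ez)$ at rate $c_e$. If neither end is active, this jump changes nothing, so we may include it. If both ends are active, $z$ jumps to $P_ez$ at rate $2c_e$, where $P_e=I-\frac12b_eb_e^T$. In every case $e$ contributes $-c_eb_eb_e^Tz$ to the drift of $z$. This gives the first formula.

For a symmetric matrix $X$, expanding both sides shows that
$$2(P_eXP_e-X)=\tau_eX\tau_e-X-\tfrac12(b_e^TXb_e)b_eb_e^T.$$
So the generator maps the function $z^TF(A)z$ to $-z^T(MF)(A)z$. The second formula follows because $\|z\|^2=z^TJ(A)z$. ∎

Let $\gamma$ be the least eigenvalue of $M$ whose eigenspace is not orthogonal to $J$. Then

$$\|J_t\|\le\sqrt k\,e^{-\gamma t},\qquad J_*:=\lim_{t\to\infty}e^{\gamma t}J_t\ne0,\qquad MJ_*=\gamma J_*.\tag{4}$$

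By Lemma 3.1, every matrix $J_*(A)$ is positive semidefinite. A permutation that preserves the rates commutes with $M$ and fixes $J$, so it fixes $J_*$.

**Theorem 3.1.** *We have $T_k=\max\{1/\gamma,1/\kappa\}$ and $T_k\ge t_{\rm rel}/2$. If $A(0)$ is uniformly random and all $|x_v|\le1$, then*

$$E\max_{u\in A(t)}\Big|\frac{z_u(t)}{w_u(t)}-\bar x\Big|^2\le24\,k^{5/2}\Big(1+\frac t{T_k}\Big)e^{-t/T_k}.\tag{5}$$

**Proof.** Put $T=\max\{1/\gamma,1/\kappa\}$, and let $\varepsilon^y$ be the error for the input $x=\delta_y$.

*Lower bounds.* Take $x=b_e/\sqrt2$ with $e\subset A(0)$, where $b_e$ is not orthogonal to the $\lambda_1$-eigenspace. Lemma 3.1 and Jensen's inequality give $T_k\ge t_{\rm rel}/2$. Next, $\mathrm{Av}\,\mathrm{tr}J_t=\langle J,J_t\rangle\ge\|J_*\|^2e^{-\gamma t}$, so $T_k\ge1/\gamma$. Finally, $\|\varepsilon^y(t)\|^2=1+1/k$ for $t<\rho_y$, and $\max_AP_A(\rho_y>t)\ge e^{-\kappa_yt}$. So $T_k\ge1/\kappa$.

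*Upper bound.* Let $A(0)$ be uniform and $t>0$. From time $\rho_y$ on, $\varepsilon^y$ is supported on the active set and has norm at most 1. Put $m=\lceil t/T\rceil$ and $s_j=jt/m$.

For $1\le j\le m$, consider the law of $A(s_j)$ restricted to the event $\{\rho_y>s_{j-1}\}$. Its density has $L^2(\mathrm{Av})$ norm at most $e^{-s_{j-1}/T}\le e^{1-s_j/T}$. Lemma 3.1 applied at time $s_j$, Cauchy–Schwarz and (4) give

$$E\big[\|\varepsilon^y(t)\|^2;\ s_{j-1}<\rho_y\le s_j\big]\le e^{1-s_j/T}\|J_{t-s_j}\|\le\sqrt k\,e^{1-t/T}.$$

In the same way, $\{\rho_y=0\}$ contributes at most $\sqrt k\,e^{-t/T}$. The event $\{\rho_y>t\}$ contributes at most $2e^{-t/T}$. Adding these terms,

$$E\|\varepsilon^y(t)\|^2\le6\sqrt k\,(1+t/T)e^{-t/T}.\tag{6}$$

A fixed $A(0)$ costs at most a factor $\binom nk$, and general inputs follow by linearity. Hence $T_k=T$.

For (5), put $\delta=\frac kn\sum_y\|\varepsilon^y(t)\|$. At an active node $u$, both $|\frac knz_u-\bar x|$ and $|\frac knw_u-1|$ are at most $\delta$. Also $|z_u|\le w_u$ and $w_u\ge1$. Therefore $|z_u/w_u-\bar x|\le2\delta$. Since $E\delta^2\le k^2\max_yE\|\varepsilon^y(t)\|^2$, (6) completes the proof. ∎

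### 3.2 Time and Message Complexities

When counting messages we normalize time so that $\sum_uc_u=n$. A uniform start then produces $k$ contacts per unit time in expectation, and each contact uses one or two messages. This is why $kT_k/n$ is the per-node cost in Table 1.

By (5), for a uniform start and inputs in $[-1,1]$, all tokens reach root-mean-square accuracy $\epsilon\le1$ in time $O(T_k\log(k/\epsilon))$. The expected number of messages is $O(kT_k\log(k/\epsilon))$. The logarithm involves $k$ and not $n$.

## 4 Regular Topologies

A network is *vertex-transitive* if its rate-preserving permutations act transitively on $V$.

**Theorem 4.1.** *On a connected vertex-transitive network with symmetric rates, for all $2\le k\le n$,*
$$1-8\theta\ \le\ \frac{T_k}{\max\{t_{\rm rel}/2,\ h/k\}}\ \le\ 1+\sqrt\theta+24\theta .$$

The proof uses the lemmas of Section 5 and appears in the Appendix. In the examples below, an active node contacts a uniformly chosen neighbor at unit rate, as in [1].

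**Completely connected graph:** Here $\kappa=k/(n-1)$ for $k<n$, and $MJ=BJ=\frac k{n-1}J$. So $T_k=(n-1)/k=h/k$ exactly.

**Ring and $d$-dimensional torus:** Let $n=N^d$ with $d$ fixed. The eigenvalues are $\frac1d\sum_i(1-\cos(2\pi p_i/N))$ for integer vectors $p$ with $-N/2<p_i\le N/2$. They are of order $|p|^2/N^2$, and asymptotic to $2\pi^2|p|^2/(dN^2)$ when $|p|=o(N)$. Hence $t_{\rm rel}\sim dN^2/(2\pi^2)$. Summing over $p$ gives:

- For $d=1$, $h=\Theta(n^2)$. Theorem 5.1 then gives $T_k=\Theta(n^2)$ for all $k$.
- For $d=2$, $h\sim\frac1\pi n\ln n$ and $\sum_j\lambda_j^{-2}=\Theta(n^2)$, so $\theta=\Theta(1/\log n)$.
- For $d\ge3$, $h\sim G_dn$ and $\sum_j\lambda_j^{-2}=O(N^{d+1})$, so $\theta=O(1/N)$.

Theorem 4.1 now yields the torus rows of Table 1. For $d=2$, uniformly in $2\le k\le n$,

$$\frac{T_k}{T_n}=(1+o(1))\max\Big\{1,\ \frac{2\pi\ln n}k\Big\}.$$

Thus $T_k\sim T_n$ if and only if $\liminf k/\ln n\ge2\pi$.

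## 5 Time and Message Complexities for General Graphs

**Theorem 5.1.** *For every connected network with symmetric rates and every $2\le k\le n$,*

$$
\max\Big\{\frac{t_{\rm rel}}2,\ \frac hk-\frac{4h}n\Big\}\le T_k\le\min\Big\{t_{\rm rel}+\frac hk,\ \frac{t_{\rm rel}}2+300\frac hk\Big\}.\tag{7}
$$

*In particular, $\frac1{11}(t_{\rm rel}+h/k)\le T_k\le t_{\rm rel}+h/k$. Along any sequence of such networks and token numbers, $T_k\sim h/k$ if $k/k^*\to0$, and $T_k\sim t_{\rm rel}/2\sim T_n$ if $k/k^*\to\infty$.*

By Theorem 3.1 it suffices to estimate $\kappa$ and $\gamma$. Most of the work is in the lower bounds on $\gamma$.

### 5.1 Collection Rate Based on Hitting Times

**Lemma 5.1.** $\displaystyle\frac hk-\frac{4h}n\le\frac1\kappa\le\frac{t_{\rm rel}+h}k$.

The upper bound combines a standard one-particle estimate [13, Chapter 3] with Liggett's comparison of exclusion and independent particles [15, Chapter VIII]. We include the short argument.

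**Proof.** The case $k=n$ is trivial, so let $k<n$. For a function $f$ with $f_y=0$, put $\Phi(A)=\prod_{v\in A}f_v$. This vanishes when $y\in A$.

*Upper bound.* If $f_y=0$ and $f$ has mean $\bar f$, then $\bar f^2\le L^+_{yy}\,f^TLf$. Hence
$$\|f\|^2=\|f-\bar f\mathbf 1\|^2+n\bar f^2\le(t_{\rm rel}+h)f^TLf.$$
Let $L_y$ be $L$ with row and column $y$ deleted, and let $\beta<1/(t_{\rm rel}+h)$. Then $f=\int_0^\infty e^{\beta t}e^{-tL_y}\mathbf 1\,dt$ is finite. Extended by $f_y=0$, it is positive and satisfies $Lf\ge\beta f$ off $y$. For $A\not\ni y$,

$$\frac{\Delta\Phi(A)}{\Phi(A)}=\sum_{u\in A}\frac{(Lf)_u}{f_u}+\sum_{\{u,v\}\subset A}c_{uv}\Big(\frac{f_u}{f_v}+\frac{f_v}{f_u}-2\Big)\ge k\beta .$$

Pairing $\Phi$ with a nonnegative eigenfunction for $\kappa_y$ gives $\kappa_y\ge k\beta$.

*Lower bound.* Choose $y$ with $h_y=h$, and take $f=H(\cdot,y)$. Then $f^TLf=\sum_vf_v=(n-1)h$ and $\|f\|^2\ge(n-1)h^2$. With $S_j=\sum_{|A|=j}\Phi(A)^2$, we have

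$$\sum_{|A|=k}\Phi\,\Delta\Phi\le S_{k-1}\,f^TLf,\qquad kS_k\ge S_{k-1}\big(\|f\|^2-(k-1)\max_vf_v^2\big).$$

The variational principle and (2) give
$$\frac1{\kappa_y}\ge\frac hk\Big(1-\frac{4(k-1)(n-1)}{n^2}\Big)\ge\frac hk-\frac{4h}n.\qquad∎$$

### 5.2 Resistance Characterization of Equalization

By (F1), $\Delta$ controls every direction in $\mathcal H$ except $J$. To control $J$, we write it as a term in the range of $\Delta$ plus a term supported on adjacent tokens. The weight of an edge $e$ in the second term is proportional to $c_eR_e$.

**Lemma 5.2.** *Put $\hat J=J/\sqrt{k-1}$ and $r=\bar h/k$. There are $\Xi,\Psi\in\mathcal H$ and $r_1\ge0$ such that $\hat J=\Xi-\Delta\Psi$ and*
$$\langle\Xi,F\rangle^2\le r_1\langle F,BF\rangle\ \text{ for all }F\in\mathcal H,\qquad r_1+\langle\Psi,\Delta\Psi\rangle\le r,\qquad\|\Psi\|^2\le\tfrac12\theta\,r\,t_{\rm rel}.$$

**Proof.** For a function $f$ on pairs, put
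$$\Lambda f(A)=\sum_{e\subset A}f(e)b_eb_e^T,\qquad \tilde f(u)=\sum_{e\ni u}f(e).$$
Both maps commute with permutations, hence with $\Delta$. On $\mathbb R^V$ we have $\Delta=L$.

Let $p_j$ be the probability that a uniform $k$-set contains $j$ given nodes, with $p_3=0$ if $k=2$. Then $p_3\le p_2=\frac{k(k-1)}{n(n-1)}$. The number $(b_e^Tb_{e'})^2$ is 4, 1 or 0 according as $e$ and $e'$ share two, one or no nodes. Therefore

$$\langle\Lambda f,\Lambda f'\rangle=(4p_2-2p_3)\sum_ef(e)f'(e)+p_3\sum_u\tilde f(u)\tilde f'(u).\tag{8}$$

Take $\psi(\{u,v\})=\Gamma_{uv}$. For $u\ne v$ we have $(L\Gamma+\Gamma L)_{uv}=-2$. The operator $\Delta$ on pairs omits the two moves that would put both points at one node. By (1),

$$\Delta\psi(e)=nc_eR_e-2.\tag{9}$$

The rows of $\Gamma$ sum to zero, so $\tilde\psi=-g$ and $\widetilde{\Delta\psi}=-Lg$. Summing (9) over $e\ni u$ gives

$$\sum_{e\ni u}nc_eR_e=2(n-1)-(Lg)_u.\tag{10}$$

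Put $\alpha=2k\sqrt{k-1}$, $\Psi=\Lambda\psi/\alpha$ and $\Xi=\Lambda(e\mapsto nc_eR_e)/\alpha$. Since $\Lambda1=kJ$, (9) gives $\hat J=\Xi-\Delta\Psi$. By (3) and Cauchy–Schwarz, the first inequality holds with
$$r_1=2p_2\alpha^{-2}\sum_ec_e(nR_e)^2.$$

The quantity $\sum_e\psi\,\Delta\psi$ is nonnegative. By (9) it equals $\sum_enc_eR_e\psi(e)+\sum_ug_u$. Also $2nR_e+4\psi(e)=2(g_u+g_v)$ for $e=\{u,v\}$. Using (8) and then (10),

$$
\begin{aligned}
\alpha^2\big(r_1+\langle\Psi,\Delta\Psi\rangle\big)
&\le p_2\Big[\sum_enc_eR_e\big(2nR_e+4\psi(e)\big)+4\sum_ug_u+g^TLg\Big]\\
&=p_2\Big[4n\sum_ug_u-g^TLg\Big]\ \le\ 4k(k-1)\bar h=\alpha^2r.
\end{aligned}
$$

Finally, (8) gives $\alpha^2\|\Psi\|^2\le2p_2\,\mathrm{tr}\,\Gamma^2=2p_2n^2\sum_j\lambda_j^{-2}$. By (1) this is the last inequality. ∎

**Lemma 5.3.** *Write $F\in\mathcal H$ as $a\hat J+F_1$ with $F_1\perp J$. Suppose that $\langle F_1,\Delta^{-1}F_1\rangle\le s\|F_1\|^2$ for some $s>0$. Then*
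$$\|F\|^2\le\min\Big\{r+s,\ \max(r,s)+\sqrt{\theta\,r\,t_{\rm rel}/2}\Big\}\,\langle F,MF\rangle .$$

**Proof.** Put $Y=\Delta^{-1}F_1$, so that $F=a\Xi+\Delta(Y-a\Psi)$. Pair this with $F$ and apply Cauchy–Schwarz. We obtain $\|F\|^4\le q\,\langle F,MF\rangle$, where

$$q=a^2r_1+\langle Y-a\Psi,\Delta(Y-a\Psi)\rangle\le a^2r+s\|F_1\|^2+2|a|\,|\langle\Psi,F_1\rangle|.$$

The bound $|\langle\Psi,F_1\rangle|=|\langle\Psi,\Delta Y\rangle|\le\sqrt{rs}\,\|F_1\|$ gives $q\le(r+s)\|F\|^2$. The bound $|\langle\Psi,F_1\rangle|\le\|\Psi\|\|F_1\|$ gives $q\le(\max(r,s)+\|\Psi\|)\|F\|^2$. ∎

By (F1) we may always take $s=t_{\rm rel}$. Hence

$$\|F\|^2\le(t_{\rm rel}+\bar h/k)\,\langle F,MF\rangle\qquad\text{for all }F\in\mathcal H.\tag{11}$$

### 5.3 Attaining the Rate of Gossip

For large $k$, (11) misses the lower bound $t_{\rm rel}/2$ by a factor of two. Two more estimates remove this loss. Both are proved in the Appendix.

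**Lemma 5.4.** *On every irreducible representation other than the trivial and the standard one,*
$$\Delta\succeq(t_{\rm rel}/2+3R)^{-1}I.$$

The proof follows the network-reduction induction of [10], started from a two-particle estimate. See [16] for other comparisons of $\Delta$ across irreducible representations.

**Lemma 5.5.** *If $F\in\mathcal H$ and every $F(A)$ is positive semidefinite, then*
$$(k-1)\,\mathrm{Av}\sum_uF_{uu}^2\le10\|F\|^2+60\,nR\,\langle F,MF\rangle .$$

**Proof of Theorem 5.1.** The lower bounds in (7) are in Theorem 3.1 and Lemma 5.1. That lemma also gives $1/\kappa\le t_{\rm rel}/2+h/k$. Applying (11) to $J_*$ gives $1/\gamma\le t_{\rm rel}+h/k$. This proves the first upper bound.

For $k\le500$ the second upper bound follows from the first, since $t_{\rm rel}\le h$. Let $k>500$ and $F=J_*$. Let $\mathcal H_0\subset\mathcal H$ be the permutation-invariant subspace of elements with zero diagonal. Write $F=F'+F''$ with $F'\perp\mathcal H_0$ and $F''\in\mathcal H_0$.

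*The part $F''$.* Suppose $Z\in\mathcal H_0$ is fixed by all permutations that fix a node $y$. Then the off-diagonal entries of $Z(A)$ take one value within $A\setminus y$, and one value between $y$ and $A\setminus y$. Zero row sums force both values to vanish, so $Z=0$. The trivial and standard representations each contain a nonzero vector fixed by the stabilizer of $y$. Hence neither occurs in $\mathcal H_0$. Lemma 5.4 and (2) give

$$\|F''\|^2\le\Big(\frac{t_{\rm rel}}2+\frac{12h}n\Big)\langle F,MF\rangle .$$

*The part $F'$.* Its norm is at most that of any element of $\mathcal H$ with the same diagonal as $F$. Fix $A$, and let $\xi\in\mathbb R^A$ be the diagonal of $F(A)$. For $\zeta\in\mathbb R^A$, the matrix $J(A)\,\mathrm{diag}(\zeta)\,J(A)$ has diagonal $K\zeta$ and squared norm $\zeta^TK\zeta$, where
$$K=(1-2/k)I+k^{-2}\mathbf 1\mathbf 1^T.$$
Choosing $\zeta=K^{-1}\xi$ shows that $\|F'\|^2\le\frac k{k-2}\mathrm{Av}\sum_uF_{uu}^2$.

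By (11) and (2), $\|F\|^2\le\frac32h\langle F,MF\rangle$ and $nR\le4h$. Lemma 5.5 therefore gives

$$\|F'\|^2\le\frac{255\,kh}{(k-1)(k-2)}\langle F,MF\rangle\le258\frac hk\langle F,MF\rangle .$$

Adding the two parts and using $MF=\gamma F$ gives $1/\gamma\le t_{\rm rel}/2+270h/k$. This proves (7).

Since $h/n\le t_{\rm rel}$, (7) implies $|T_k-h/k|\le4t_{\rm rel}$. Together with $t_{\rm rel}\le2T_k$, this gives $h/k\le9T_k$, the factor 11, and the case $k/k^*\to0$. The case $k/k^*\to\infty$ follows from (7) applied to both $k$ and $n$. ∎

### 5.4 Choosing the Number of Tokens

Let $k_0=\min\{n,\lceil k^*\rceil\}$, which is at least 2 by (2). For every $2\le k\le n$, the bounds just proved give

$$T_{k_0}\le2t_{\rm rel}\le4T_k,\qquad k_0T_{k_0}\le4h\le36\,kT_k .$$

So one choice of $k$ is within a constant factor of the best for time and for messages.

**2D Mesh:** Give all edges the same rate, normalized as in Section 3.2. Then $t_{\rm rel}=\Theta(n)$, and $R=\Theta(\log n)$ by [17]. By (2), $h=\Theta(n\log n)$. This gives the last row of Table 1.

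**Asymmetric rates:** Consider a star on which an active node contacts a uniform neighbor at unit rate. An inactive leaf is contacted at rate at most $1/(n-1)$, so $T_k\ge n-1$ for every $k<n$. Yet the corresponding walk has relaxation time 1 and hitting times $O(n)$. The symmetry assumption in Theorem 5.1 therefore cannot simply be dropped.

## 6 Appendix

### 6.1 Proof of Lemma 5.4

The representations in question correspond to partitions $\mu$ of $n$ with $\mu_1\le n-2$. We use induction on $n$. There are none for $n=2$.

**Case $\mu_1\le n-3$.** Fix a node $u$. By the branching rule, the restriction to the symmetric group of $V\setminus u$ is a sum of irreducible representations $\mu'$ with $\mu_1'\le(n-1)-2$. Reduction increases neither $t_{\rm rel}$ nor $R$. The claim follows from the induction hypothesis and $\Delta\succeq\Delta^{(u)}$.

**Case $\mu=(n-2,1,1)$.** This representation consists of the antisymmetric matrices with zero row sums, under conjugation. Since $b_e^TFb_e=0$, we have $\Delta F=LF+FL$. Hence $\Delta\succeq2\lambda_1I$.

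**Case $\mu=(n-2,2)$.** This representation consists of the symmetric matrices with zero diagonal and zero row sums. For any symmetric matrix $U$, let $U^\circ$ be its off-diagonal part. Define two nonnegative quadratic forms, and their bilinear forms, by

$$
\mathcal A(U,U)=\mathrm{tr}\big(U^\circ\,\Delta(U^\circ)\big)=2\sum_u\sum_{\{v,w\}\not\ni u}c_{vw}(U_{uv}-U_{uw})^2,
$$
$$
\mathcal D(U,U)=2\sum_u\sum_vc_{uv}(U_{uv}-U_{uu})^2.
$$

Then $\mathcal A(U,W)+\mathcal D(U,W)=2\,\mathrm{tr}(ULW)$.

Call $W$ *balanced* if $(LW)_{uu}=0$ for all $u$, that is, if $W_{uu}=\sum_vc_{uv}W_{uv}/c_u$. For such $W$, the pairwise formula for a variance and (F2) give

$$
\mathcal D(W,W)=2\sum_u\sum_{\{v,w\}\not\ni u}\frac{c_{uv}c_{uw}}{c_u}(W_{uv}-W_{uw})^2\le\sum_u\mathrm{tr}\big(W^\circ\Delta_u^{\rm mesh}(W^\circ)\big)\le2\mathcal A(W,W).\tag{12}
$$

The last step uses $\sum_u\Delta_u^{\rm star}=2\Delta$.

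Let $F$ lie in the representation, with $\Delta F=\nu F$ and $\mathrm{tr}F^2=1$. Here $\nu>0$ by connectivity. Put $Q=\int_0^\infty e^{-tL}Fe^{-tL}\,dt$. It has zero row sums and satisfies $LQ+QL=F$. Since $F$ has zero diagonal, $Q$ is balanced. Let $Y$ be the balanced matrix with $Y^\circ=F/\nu$, and put $W=Y-Q$. For every symmetric $U$,

$$\mathcal A(Y,U)=\mathrm{tr}(FU)=\mathcal A(Q,U)+\mathcal D(Q,U).$$

Hence $\mathcal A(W,U)=\mathcal D(Q,U)$. Taking $U=W$ and using Cauchy–Schwarz and (12) gives $\mathcal A(W,W)\le2\mathcal D(Q,Q)$. Taking $U=Q$ gives $\mathcal A(W,Q)=\mathcal D(Q,Q)$. Therefore

$$\frac1\nu-\mathrm{tr}(FQ)=\mathrm{tr}(FW)=\mathcal A(W+Q,W)\le3\mathcal D(Q,Q).$$

Let $\hat F_{ij}$ be the entries of $F$ in an orthonormal eigenbasis of $L$. Then
$$\mathrm{tr}(FQ)=\sum_{i,j\ge1}\frac{\hat F_{ij}^2}{\lambda_i+\lambda_j}\le\frac{t_{\rm rel}}2.$$
Each vector $Qb_e$ has zero sum, so the square of each of its entries is at most $R\,b_e^TQLQb_e$. Thus

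$$
\mathcal D(Q,Q)=2\sum_ec_e\sum_{u\in e}(Qb_e)_u^2\le4R\,\mathrm{tr}(QLQL)=R\sum_{i,j\ge1}\frac{4\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^2}\hat F_{ij}^2\le R.
$$

It follows that $1/\nu\le t_{\rm rel}/2+3R$. ∎

### 6.2 Proof of Lemma 5.5

We bound $F_{uu}$ by moving another token from its position $v$ to a neighbor $w$ of $u$.

Fix $u$ and nodes $v,w\ne u$. Let $\sigma=\tau_{vw}$, or the identity if $v=w$, and put $X=F-\sigma F$. The map $A\mapsto A'=\sigma A$ is a bijection from the $k$-sets containing $u,v$ to those containing $u,w$. For such $A$,
$$(\sigma F)_{uu}(A)=F_{uu}(A'),\qquad(\sigma F)_{uv}(A)=F_{uw}(A').$$
Since $F_{ww}(A')\ge0$, we have $F_{uu}(A')-2F_{uw}(A')\le D_{uw}F(A')$. Consequently

$$0\le F_{uu}(A)\le2F_{uv}(A)+X_{uu}(A)-2X_{uv}(A)+D_{uw}F(A').$$

Write $F_{u\cdot}$ for row $u$ of $F$, viewed as an $\mathbb R^V$-valued function of $A$. Permutations that fix $u$ act orthogonally on such functions, and $X_{u\cdot}=F_{u\cdot}-\sigma F_{u\cdot}$. Applying (F3) to the reduced network gives

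$$\mathrm{Av}\,\|X_{u\cdot}\|^2\le2R\,\mathcal E_u,\qquad\text{where }\mathcal E_u=\langle F_{u\cdot},\Delta^{(u)}F_{u\cdot}\rangle .$$

Square the bound on $F_{uu}$, apply Cauchy–Schwarz with coefficients $2,1,2,1$, and average over $A$. This yields

$$\mathrm{Av}\big[F_{uu}^2\mathbf 1_{v\in A}\big]\le10\Big(\mathrm{Av}F_{uv}^2+2R\,\mathcal E_u+\mathrm{Av}\big[(D_{uw}F)^2\mathbf 1_{u,w\in A}\big]\Big).$$

Now average over $w$ with the weights $c_{uw}/c_u\le Rc_{uw}$, and sum over $v\ne u$ and over $u$. By (3),

$$(k-1)\,\mathrm{Av}\sum_uF_{uu}^2\le10\Big(\|F\|^2+2nR\sum_u\mathcal E_u+4nR\,\langle F,BF\rangle\Big).$$

It remains to show that $\sum_u\mathcal E_u\le3\langle F,\Delta F\rangle$. Split $\Delta^{(u)}$ into the original edges and $\Delta_u^{\rm mesh}$. The original edges contribute
$$\frac12\sum_ec_e\sum_{u\notin e}\mathrm{Av}\,\|(F-\tau_eF)_{u\cdot}\|^2\le\langle F,\Delta F\rangle.$$
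For the mesh terms, bound the contribution of row $u$ by that of all rows. By (F2), they contribute at most $\sum_u\langle F,\Delta_u^{\rm mesh}F\rangle\le2\langle F,\Delta F\rangle$. ∎

### 6.3 Proof of Theorem 4.1

Put $m=\max\{t_{\rm rel}/2,h/k\}$. Transitivity gives $h=\bar h$. By (1) and Cauchy–Schwarz,

$$\frac hn=\frac1{n-1}\sum_j\lambda_j^{-1}\le\theta\,t_{\rm rel}\le2\theta m .$$

Keeping only $j=1$ in the numerator of $\theta$ gives $t_{\rm rel}\le\theta h$. The lower bounds in (7) now give $T_k\ge m-4h/n\ge(1-8\theta)m$, and Lemma 5.1 gives $1/\kappa\le(1+\theta)m$.

To bound $1/\gamma$, write $J_*=a\hat J+F_1$ with $F_1\perp J$. The element $J_*$ is fixed by a transitive group of permutations. So is its projection onto the isotypic component of the standard representation. The standard representation consists of the zero-sum vectors in $\mathbb R^V$, and a transitive group fixes no such vector except 0. That projection therefore vanishes.

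Hence Lemma 5.4 applies to $F_1$. By (2), we may take
$$s=\frac{t_{\rm rel}}2+\frac{12h}n\le(1+24\theta)m$$
in Lemma 5.3. Since $r\le m$ and $t_{\rm rel}/2\le m$, that lemma gives $1/\gamma\le(1+24\theta+\sqrt\theta)m$. Theorem 3.1 completes the proof. ∎

## References

1. V. Saligrama and M. Alanyali. A token based algorithm to distributed computation in sensor networks. arXiv:1103.2289, 2011.
2. S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory* 52, 2006.
3. D. Aldous and D. Lanoue. A lecture on the averaging process. *Probab. Surveys* 9, 2012.
4. M. Quattropani and F. Sau. Mixing of the averaging process and its discrete dual on finite-dimensional geometries. *Ann. Appl. Probab.* 33, 2023.
5. P. Caputo, M. Quattropani and F. Sau. Aldous' spectral gap phenomena in stochastic exchange models. arXiv:2609.10450, 2026.
6. A. D. Sarwate and A. G. Dimakis. The impact of mobility on gossip algorithms. arXiv:0810.2513, 2008.
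7. T. Yeh and X. Chen. Multi-token random-walk learning via meeting-triggered information exchange. arXiv:2610.14716, 2026.
8. B. Morris. The mixing time for simple exclusion. *Ann. Appl. Probab.* 16, 2006.
9. R. I. Oliveira. Mixing of the symmetric exclusion processes in terms of the corresponding single-particle random walk. *Ann. Probab.* 41, 2013.
10. P. Caputo, T. M. Liggett and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* 23, 2010. arXiv:0906.1238.
11. J. P. Chen. The moving particle lemma for the exclusion process on a weighted graph. arXiv:1606.01577, 2016.
12. D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM J. Discrete Math.* 6, 1993.
13. D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.
14. D. Kempe, A. Dobra and J. Gehrke. Gossip-based computation of aggregate information. *Proc. FOCS*, 2003.
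15. T. M. Liggett. *Interacting Particle Systems.* Springer, 1985.
16. G. Alon. Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151, 2026.
17. A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Comput. Complexity* 6, 1996.
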